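# Muon Is Minimax Optimal for Second-Order Smooth Non-Convex Optimization, without Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev (2025) showed that Muon finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ stochastic gradients, and that a variant with extrapolation needs only $O(\varepsilon^{-3.5})$ when the Hessian is Lipschitz. Whether extrapolation really improves Muon was left open. We prove that the original recursion, with exact orthogonalization, already attains the $\varepsilon^{-3.5}$ rate. It suffices to perturb the initialization slightly and to output a moving average of the iterates. The result holds in every norm. Our leading term equals that of the extrapolated method when the noise is spread over the coordinates. For arbitrary noise of bounded variance, it is larger by at most the dimension. We also prove a matching lower bound for all randomized algorithms in the spectral norm, in large dimension, under plain additive Gaussian noise. In our noise model, Muon is therefore minimax optimal at high accuracy, up to an absolute constant. The upper bound uses no continuity of the orthogonalization map. It follows from the fact that one step of Muon contracts phase-space volume by a fixed factor, whatever the objective.

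## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum, and it has become a serious competitor of AdamW in language model training (Liu et al., 2025). Kovalev (2025) and Pethick et al. (2025) identified it as one member of a family of methods indexed by a norm, and gave convergence rates for the whole family. Many modifications with better guarantees have followed. We ask whether the original method is slower than these modifications or was only analyzed less sharply.

We study the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $\mathcal X$ is an inner product space of dimension $d$, and $f$ is twice continuously differentiable with $f(0)-\inf f\le\Delta$. The origin plays the role of the starting point.

**Norm and smoothness.** Let $\|\cdot\|$ be any norm on $\mathcal X$, with dual norm $\|\cdot\|_*$. We write $\|\cdot\|_2$ for the Euclidean (Frobenius) norm, and $\rho$ for the smallest constant with $\|\cdot\|_*\le\rho\|\cdot\|_2$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. For all $x,x'\in\mathcal X$, we require
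$$\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|,\tag{A1}$$
$$\|(\nabla^2f(x)-\nabla^2f(x'))(x-x')\|_*\le H\|x-x'\|^2.\tag{A2}$$
The main example is $\mathcal X=\mathbb R^{r\times n}$, $r\le n$, with the spectral norm $\|\cdot\|_{\rm op}$. Its dual is the nuclear norm $\|\cdot\|_{\rm nuc}$, and $d=rn$, $\rho^2=r$.

**Stochastic gradients.** A query at $x$ returns $g(x;\xi)=\nabla f(x)+\zeta(x;\xi)$ for a fresh sample $\xi\sim\mathcal D$. The noise $\zeta$ is centered and may depend on $x$. We require a measurable function $v(x;\xi)\ge0$ and a number $\nu>0$ such that, for all $x,u\in\mathcal X$,
$$\mathbb E_\xi\exp\Big(\langle u,\zeta(x;\xi)\rangle-\tfrac12v(x;\xi)\|u\|^2\Big)\le1,\qquad \mathbb E_\xi\, v(x;\xi)\le\frac{\nu^2}{d}.\tag{A3}$$
This is sub-Gaussianity with a random variance proxy, as used for self-normalized processes (de la Peña et al., 2004).

Let $\sigma^2$ be the usual bound on $\mathbb E\|\zeta\|_2^2$. Then (A3) holds with $\nu=\rho\sigma$ for isotropic Gaussian noise, and also for several anisotropic noises that have only two moments. It holds with $\nu=\sqrt d\,\rho\sigma$ for every noise of bounded variance. Appendix A.1 gives the details.

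### 1.1 Main Motivation: Does Muon Need Extrapolation?

Fix a Borel map $u:\mathcal X\to\mathcal X$ with $\|u(m)\|\le1$ and $\langle u(m),m\rangle=\|m\|_*$. The non-Euclidean trust-region method with momentum is
$$m_{k+1}=(1-\alpha)m_k+\alpha g(x_k;\xi_k),\qquad x_{k+1}=x_k-\eta\,u(m_{k+1}).\tag{2}$$
For the spectral norm, $u(m)$ is the polar factor of $m$, and (2) is Muon. The infinity norm gives signSGD with momentum, and the Euclidean norm gives normalized SGD with momentum.

Kovalev (2025, Corollaries 2 and 5) obtained complexities with the leading terms
$$\frac{L\Delta\rho^2\sigma^2}{\varepsilon^4}\quad\text{for (2)},\qquad\qquad \frac{\sqrt H\Delta\rho^2\sigma^2}{\varepsilon^{3.5}}\quad\text{with extrapolation}.\tag{3}$$
The second method follows Cutkosky and Mehta (2020) and queries the gradient at $x_k+(x_{k+1}-x_k)/\alpha$. Kovalev's paper ends by asking whether this step can make Muon converge faster.

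Later work keeps the same division between the plain and the extrapolated method (Kovalev and Borodich, 2025; Zhang and Lin, 2026). We know of no bound better than $\varepsilon^{-4}$ for Muon in the form (2) under (A1) and (A2).

### 1.2 Summary of Contributions and Related Work

We answer this question for unconstrained non-convex problems under (A1)–(A3). At high accuracy and in large dimension, neither extrapolation nor any other modification improves the worst-case complexity of Muon by more than an absolute constant.

**A bound on the correlation between the noise and the update.** The direction $u(m_{k+1})$ depends discontinuously on the newest noise sample, and this is the obstacle to a sharp analysis. In online learning terms, (2) is follow-the-leader, which can have linear regret. Jiang et al. (2026) therefore replace it with smoothed updates. Li and Tsuchiya (2026) use the Lipschitz constant of a finite Newton–Schulz iteration, which diverges as orthogonalization becomes exact. Theorem 1 bounds the correlation for *every measurable* update map.

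**The $\varepsilon^{-3.5}$ rate without extrapolation.** Theorem 2 and Corollary 1 show that (2) has the leading complexity term $\sqrt H\Delta\nu^2/\varepsilon^{3.5}$ in any norm. This term has no logarithmic factor, and we do not assume bounded gradients. In the Euclidean setting, the exponent $3.5$ is known for SGD (Fang et al., 2019) and for the online-to-non-convex conversion (Cutkosky et al., 2023). Both methods use updates that are Lipschitz in the stochastic gradient.

**A matching lower bound under Gaussian noise.** Theorem 3 shows that every randomized algorithm needs $\Omega(\sqrt H\Delta\nu^2/\varepsilon^{3.5})$ queries in the spectral norm, for large matrices of any shape. The noise is a state-independent matrix of i.i.d. Gaussians.

The Euclidean exponents $4$ and $3.5$ are known from Arjevani et al. (2023, 2020). Their noise is concentrated in one adversarial direction, so their bounds leave room for faster methods when the noise is spread out. Zhang and Lin (2026) proved a spectral-norm lower bound for first-order smooth functions with a specially constructed heavy-tailed oracle. Jin (2026) treated bounded noise in the Euclidean first-order smooth case.

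## 2 Trust-Region Gradient Method with Momentum and Averaged Output

### 2.1 The Algorithm

Algorithm 1 runs the recursion (2) unchanged. We specify only its initialization and its output.

> **Algorithm 1.** Trust-Region Gradient Method with Momentum and Averaged Output
>
> 1. **parameters:** $\eta>0$, $\alpha\in(0,1/2]$, an integer $K\ge2/\alpha$, radii $\mu_x,\mu_m>0$
> 2. Draw $x_0$ and $m_0$ independently and uniformly from $\{\|x\|\le\mu_x\}$ and $\{\|m\|_*\le\mu_m\}$
> 3. **for** $k=0,\dots,K-1$: draw $\xi_k\sim\mathcal D$ and perform step (2)
> 4. **output:** $\hat x=\bar x_k$, with $k\in\{1,\dots,K\}$ drawn with probability proportional to $c_k$, where
> $$c_k=1-(1-\alpha)^k,\qquad \bar x_k=\frac1{c_k}\sum_{i<k}\alpha(1-\alpha)^{k-1-i}x_i.$$

The radii can be tiny, since shrinking them costs only a logarithm in a lower-order term.

The averages never feed back into the iteration. Outputs of this type were analyzed for Adam by Ahn and Cutkosky (2024). The extrapolated method also outputs a moving average of its query points: its query $x'_{k+1}=x_k+(x_{k+1}-x_k)/\alpha$ satisfies $x_{k+1}=(1-\alpha)x_k+\alpha x'_{k+1}$.

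Below we write $u_k=u(m_k)$, $\zeta_k=\zeta(x_k;\xi_k)$, and
$$b_x=\mu_x+K\eta,\qquad b_m=\mu_m+\sqrt{2L\Delta}+Lb_x+4\nu,\qquad \ell=2+\ln\frac{b_xb_m}{\mu_x\mu_m}.$$

### 2.2 Correlation between the Noise and the Update

Our main tool is the following estimate, proved in Appendix B.1.

**Theorem 1.** *Let (A1) and (A3) hold, and let $u$ be an arbitrary Borel map with $\|u(\cdot)\|\le1$. Then the iterates of Algorithm 1 satisfy*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\langle\zeta_k,u_{k+1}\rangle\le2\nu\sqrt\alpha+\nu\sqrt{\frac{2\ell}K}.$$

The correlation could be large if the objective kept steering the momentum to a discontinuity of $u$, where each new noise sample would decide the direction. Such steering would have to squeeze many states $(x,m)$ into a thin set.

For fixed $\xi_k$, however, step (2) consists of a scaling of $m$ by $1-\alpha$ and two shears. It multiplies volume by exactly $(1-\alpha)^d$, regardless of $f$ and $u$. This limits how much squeezing is possible.

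The proof has the form of the integral fluctuation theorems of statistical physics (Jarzynski, 1997; Seifert, 2005). It is also close in spirit to the information bounds on selection bias of Russo and Zou (2016). The reversibility of momentum methods was used for a different purpose by Maclaurin et al. (2015).

### 2.3 Convergence Analysis for Non-Convex Functions

We combine Theorem 1 with a Lyapunov function of the form $f(x)+\mathrm{const}\cdot\|m\|_*$. Such functions appear in the analyses of Chen et al. (2024) and Lai et al. (2026). Appendix B.2 proves the next two statements.

**Theorem 2.** *Let (A1)–(A3) hold. Then the output of Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|_*\le\frac{2\Delta+L\mu_x^2}{\eta K}+L\eta+\min\Big\{\frac{2H\eta^2}{\alpha^2},\frac{3L\eta}{\alpha}\Big\}+12\nu\sqrt\alpha+3\nu\sqrt{\frac\ell K}+3\mu_m.$$

To state the complexity, put
$$\mathcal T=\min\Big\{\frac{L\Delta}{\varepsilon^2},\frac{\sqrt H\Delta}{\varepsilon^{3/2}}\Big\},\qquad \Lambda=\ln\Big(2+\frac{\nu^2+L\Delta}{\varepsilon^2}\Big).$$

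**Corollary 1.** *Under (A1)–(A3), let $c>0$ be a small absolute constant, and take*
$$\alpha=c\min\Big\{1,\frac{\varepsilon^2}{\nu^2}\Big\},\qquad \eta=\mu_x=c\min\Big\{\frac\varepsilon L,\ \alpha\max\Big\{\frac\varepsilon L,\sqrt{\frac\varepsilon H}\Big\}\Big\},\qquad \mu_m=c\varepsilon.$$
*Then Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$ with*
$$K=O\Big(\frac{L\Delta}{\varepsilon^2}+\Big(1+\frac{\nu^2}{\varepsilon^2}\Big)(\mathcal T+\Lambda)\Big).\tag{4}$$

For small $\varepsilon$, the leading term of (4) is $\sqrt H\Delta\nu^2/\varepsilon^{3.5}$. When $\nu=\rho\sigma$, this is exactly the term obtained with extrapolation in (3). The additive term $\rho^3\sigma^3/\varepsilon^3$ in both of Kovalev's bounds is also reduced, to $\nu^2\Lambda/\varepsilon^2$.

Under bounded variance alone, the leading term is at most $d\sqrt H\Delta\rho^2\sigma^2/\varepsilon^{3.5}$. So in any fixed dimension, the original assumptions of Kovalev (2025) already give the exponent $3.5$ without extrapolation.

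## 3 Lower Bound for Gaussian Noise

In this section, $\mathcal X=\mathbb R^{r\times n}$ with $r\le n$ and the spectral norm. The oracle is
$$g(X;\xi)=\nabla f(X)+\xi,\qquad \xi\text{ has i.i.d. }\mathcal N\big(0,\nu^2/(rd)\big)\text{ entries}.\tag{5}$$
It satisfies (A3), and $\nu=\rho\sigma$.

### 3.1 The Hard Function

Following Carmon et al. (2020), we hide a chain of $T$ directions by randomization and a soft projection. Under Gaussian noise, a chain alone is not enough. A weakly correlated estimate of the next direction is cheap, and the algorithm can scale it up to activate the next link. Giving every link its own bounded block of coordinates prevents this, but then each link is protected by only a $1/T$ fraction of the noise.

We use two blocks instead. The first stores progress along the chain. The second is bounded and is *reused* by all links as a lock. Link $i$ stays invisible until the second block has constant correlation with a fresh key, and each key occupies about half of all coordinates.

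Fix smooth nondecreasing functions $\psi,\varphi,\Psi:\mathbb R\to[0,\infty)$ with compactly supported derivatives, such that

- $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$;
- $\varphi'=4$ on $[-1,3]$, and we put $B=\sup\varphi$;
- $\Psi=0$ on $(-\infty,1]$ and $\Psi'\ge4+2B\sup\psi'$ on $[2,3]$.

For $y,z\in\mathbb R^T$, let $P_0=1$, $P_i=\prod_{j\le i}\psi(y_j)$, and $h_i=\varphi(z_i)+\psi(z_i)\varphi(y_i)$. Define
$$\Phi(y,z)=-\sum_{i=1}^T\Psi(y_i)-S(y,z),\qquad S(y,z)=\sum_{i=1}^T(P_{i-1}-P_i)\,h_i.\tag{6}$$
The weights $P_{i-1}-P_i$ select the first unfinished link. The term $h_i$ first pushes the lock variable $z_i$ up, and only then pushes $y_i$.

For a matrix $X$ with $r$ rows and a radius $b\ge1$, let
$$\chi_b(X)=\Big(I+\frac{XX^\top}{b^2}\Big)^{-1/2}X,\qquad \Pi_b(X)=\frac{b^2}{r}\operatorname{tr}\Big[\Big(I+\frac{XX^\top}{b^2}\Big)^{1/2}-I\Big].$$
Then $\|\chi_b(X)\|_{\rm op}\le b$ and $\nabla\Pi_b=\chi_b/r$.

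Split $X\in\mathbb R^{r\times n}$ into blocks $X',X''$ of $n'=\lfloor n/2\rfloor$ columns each, ignoring a possible last column. Let $U_1,\dots,U_T,V_1,\dots,V_T\in\mathbb R^{r\times n'}$ have independent uniform entries $\pm1/\sqrt{n'}$. With a large absolute constant $R$, the hard function is
$$F(X)=\Pi_{RT^2}(X')+\Pi_R(X'')+\Phi\big(y(X),z(X)\big),\tag{7}$$
$$y_i(X)=\tfrac1r\langle U_i,\chi_{RT^2}(X')\rangle,\qquad z_i(X)=\tfrac1r\langle V_i,\chi_R(X'')\rangle.$$

### 3.2 Complexity Analysis

Rescaling (7) gives the following result, proved in Appendix B.3. The algorithm may be adaptive and randomized, and it may query and output arbitrary points.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$\mathcal T\ge C\qquad\text{and}\qquad d\ge C\,\mathcal T^4\ln\big(\mathcal T(2+\nu^2/\varepsilon^2)\big).\tag{8}$$
*For every algorithm that makes at most*
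$$c\Big(1+\frac{\nu^2}{\varepsilon^2}\Big)\mathcal T$$
*queries to the oracle (5), there is a function $f$ satisfying (A1), (A2) and $f(0)-\inf f\le\Delta$ on which the output $\hat X$ has $\mathbb E\|\nabla f(\hat X)\|_{\rm nuc}>\varepsilon$.*

This matches (4) up to an absolute constant whenever $\mathcal T\ge\Lambda$ and $\nu^2\ge L\varepsilon^{3/2}/\sqrt H$. Both inequalities hold for small $\varepsilon$, which gives our main conclusion.

**Corollary 2.** *Fix $L,H,\Delta,\nu>0$. For all sufficiently small $\varepsilon$ and all $r\le n$ satisfying (8), the minimax number of stochastic gradients under (A1)–(A3) in the spectral norm is*
$$\Theta\Big(\frac{\sqrt H\,\Delta\,\nu^2}{\varepsilon^{3.5}}\Big),$$
*with absolute constants. It is attained by Muon in the form of Algorithm 1.*

Since the oracle (5) has $\nu=\rho\sigma$, Theorem 3 also applies to the bounded-variance class. It shows that both terms in (3) are optimal for their smoothness classes, including the factor $\rho^2=r$. For the first term, take $H$ large. The case $r=1$ gives the Euclidean lower bounds $\varepsilon^{-4}$ and $\varepsilon^{-3.5}$ under isotropic Gaussian noise.

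## References

Ahn, K. and Cutkosky, A. (2024). Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Sekhari, A., and Sridharan, K. (2020). Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Chen, L., Liu, B., Liang, K., and Liu, Q. (2024). Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*.

Cutkosky, A. and Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.

Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

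de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14.

Fang, C., Lin, Z., and Zhang, T. (2019). Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78.

Jiang, R., Mhammedi, Z., Mohri, M., and Mokhtari, A. (2026). Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.

Jin, J. (2026). A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise. Preprint (cited from memory).

Jordan, K., Jin, Y., Boza, V., You, J., Cesista, F., Newhouse, L., and Bernstein, J. (2024). Muon: An optimizer for hidden layers in neural networks.

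Kovalev, D. (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.

Kovalev, D. and Borodich, E. (2025). Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. arXiv:2511.11466.

Lai, L., Lin, T., and Zhang, J. (2026). Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.

Li, M. and Tsuchiya, T. (2026). Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288.

Liu, J. et al. (2025). Muon is scalable for LLM training. arXiv:2502.16982.

Maclaurin, D., Duvenaud, D., and Adams, R. P. (2015). Gradient-based hyperparameter optimization through reversible learning. *ICML*.

Pethick, T., Xie, W., Antonakopoulos, K., Zhu, Z., Silveti-Falls, A., and Cevher, V. (2025). Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.

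Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 95.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, J. and Lin, T. (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Additional Discussions

### A.1 Examples for the Noise Assumption

Call a random vector $w$ *$\tau$-sub-Gaussian* if $\mathbb E e^{\langle u,w\rangle}\le e^{\tau^2\|u\|_2^2/2}$ for all $u$. The next lemma is proved in Appendix A.4.

**Lemma 1.** *Assumption (A3) holds with $\nu=\rho\sigma$ if, at every $x$, one of the following is true.*

1. *The norm is arbitrary, and $\zeta$ is $(\sigma/\sqrt d)$-sub-Gaussian.*
2. *The norm is spectral and $\zeta=aw^\top$. Here $w\in\mathbb R^n$ is $\tau$-sub-Gaussian conditionally on $a\in\mathbb R^r$, and $n\tau^2\,\mathbb E\|a\|_2^2\le\sigma^2$.*
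3. *The norm is the infinity norm, $\zeta$ has independent centered coordinates, and $\mathbb E\|\zeta\|_2^2\le\sigma^2$.*

*For any norm and any centered noise with $\mathbb E\|\zeta\|_2^2\le\sigma^2$, it holds with $\nu=\sqrt d\,\rho\sigma$.*

Case 2 has the outer-product form of the gradient of a linear layer. The factor $a$ may have any covariance and needs only two moments.

### A.2 Approximate Orthogonalization

Suppose that $u=\nabla\Gamma$ for a convex function $\Gamma\ge0$ with $\Gamma(0)=0$. Suppose also that $\|u(m)\|\le1$ and $\langle u(m),m\rangle\ge\|m\|_*-\delta$ for all $m$. Then Theorem 2 holds with $2\delta$ added to its right-hand side. Indeed, Theorem 1 applies unchanged. In Appendix B.2.1 one uses this $\Gamma$ in place of the dual norm, and loses $\delta$ in the first equality.

An example is any continuous nondecreasing map $h:[0,\infty)\to[0,1]$ with $h(0)=0$, applied to the singular values. Here $\delta=r\sup_t t(1-h(t))$. This covers the Newton–Schulz maps of Li and Tsuchiya (2026), with a bound that does not deteriorate as their depth grows.

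### A.3 Limitations

- For noise concentrated in a few directions, $\nu^2$ can be as large as $d\rho^2\sigma^2$. We do not know whether (2) really loses this factor, so extrapolation may still help for such noise.
- We do not claim that the noise-free term $L\Delta/\varepsilon^2$ in (4) is optimal.
- Theorem 3 needs the large-dimension condition (8).
- The volume argument needs a random initialization and a step that depends on $m_{k+1}$ alone. It does not cover Nesterov momentum or a regularizer inside the trust-region step.

### A.4 Proof of Lemma 1

In case 1, duality gives $\|u\|_2\le\rho\|u\|$, so we take $v=\rho^2\sigma^2/d$.

In case 2, $\langle u,aw^\top\rangle=\langle u^\top a,w\rangle$ and $\|u^\top a\|_2\le\|u\|_{\rm op}\|a\|_2$. We take $v=\tau^2\|a\|_2^2$, for which $d\,\mathbb Ev\le r\sigma^2$.

For the remaining claims we use the inequality $e^{t-t^2/6}\le1+t+t^2/3$ (Delyon, 2009). It holds because the difference of the logarithms vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)$. For a centered random variable $t$, it gives
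$$\mathbb E\exp\big(t-t^2/6-\mathbb Et^2/3\big)\le1.$$
In case 3, apply this to each $t=u_i\zeta_i$ and take $v=(\|\zeta\|_2^2+2\mathbb E\|\zeta\|_2^2)/3$, noting that $\rho^2=d$. For the last claim, apply it to $t=\langle u,\zeta\rangle$ and take $v=(\|\zeta\|_*^2+2\mathbb E\|\zeta\|_*^2)/3$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Let $\mathcal B$ and $\mathcal B_*$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_*$. The density of $(x_0,m_0)$ is at most
$$p_0=\frac{(\mu_x\mu_m)^{-d}}{\operatorname{vol}\mathcal B\cdot\operatorname{vol}\mathcal B_*}.$$
We need two lemmas, proved in Appendices B.1.1 and B.1.2. The first lets us treat $\xi_i$ as if it were independent of the *next* momentum $m_{i+1}$, at a price of $(1-\alpha)^{-d}$ per step.

**Lemma 2.** *Let $w(x,m,\xi)\ge0$ be measurable, with $\mathbb E_\xi w(x,m,\xi)\le1$ for all $x,m\in\mathcal X$. Put $W_k=\prod_{i<k}w(x_i,m_{i+1},\xi_i)$. For every measurable $\phi\ge0$,*
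$$\mathbb E\big[W_k\,\phi(x_k,m_k)\big]\le p_0(1-\alpha)^{-dk}\iint\phi(x,m)\,dx\,dm.$$

**Lemma 3.** *Under (A3), any deterministic weights $a_0,\dots,a_{K-1}$ satisfy $\mathbb E\|\sum_ka_k\zeta_k\|_*\le4\nu\big(\sum_ka_k^2\big)^{1/2}$.*

We first bound the final state. Clearly $\|x_k\|\le b_x$ for $k\le K$. By (A1), $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$, so $\|\nabla f(x_k)\|_*\le\sqrt{2L\Delta}+Lb_x$. The vector $m_K$ is a convex combination of $m_0$ and the stochastic gradients. Lemma 3 therefore gives $\mathbb E\|m_K\|_*\le b_m$.

Since $\int e^{-\|x\|}dx=d!\operatorname{vol}\mathcal B\le d^d\operatorname{vol}\mathcal B$, and likewise for the dual norm, the function
$$\phi(x,m)=\frac{\exp\big(-d\|x\|/b_x-d\|m\|_*/b_m\big)}{(b_xb_m)^d\operatorname{vol}\mathcal B\cdot\operatorname{vol}\mathcal B_*}$$
has integral at most one. The bounds on the final state give $\ln p_0-\mathbb E\ln\phi(x_K,m_K)\le d\ell$.

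For $\lambda>0$, let
$$w(x,m,\xi)=\exp\big(\lambda\langle u(m),\zeta(x;\xi)\rangle-\tfrac12\lambda^2v(x;\xi)\big).$$
This weight is admissible in Lemma 2, by (A3) and $\|u(m)\|\le1$. The variable $\ln W_K$ is integrable by Lemma 3. Therefore
$$\begin{aligned}
\lambda\sum_{k<K}\mathbb E\langle\zeta_k,u_{k+1}\rangle-\frac{\lambda^2K\nu^2}{2d}
&\overset{(a)}\le\mathbb E\ln\big[W_K\phi(x_K,m_K)\big]-\mathbb E\ln\phi(x_K,m_K)\\
&\overset{(b)}\le dK\ln\frac1{1-\alpha}+d\ell
\overset{(c)}\le d(2\alpha K+\ell),
\end{aligned}$$
where (a) uses $\mathbb Ev\le\nu^2/d$; (b) uses Jensen's inequality and Lemma 2; and (c) uses $\alpha\le1/2$. Optimizing over $\lambda$ gives
$$\sum_{k<K}\mathbb E\langle\zeta_k,u_{k+1}\rangle\le\nu\sqrt{2K(2\alpha K+\ell)}.$$
Dividing by $K$ proves the theorem. ∎

#### B.1.1 Proof of Lemma 2

We use induction on $k$, for all $\phi$ at once. The case $k=0$ is the bound on the initial density.

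Write $m^+=(1-\alpha)m+\alpha g(x;\xi)$ and
$$\tilde\phi(x,m)=\mathbb E_\xi\big[w(x,m^+,\xi)\,\phi(x-\eta u(m^+),m^+)\big].$$
Since $\xi_k$ is independent of the past, $\mathbb E[W_{k+1}\phi(x_{k+1},m_{k+1})]=\mathbb E[W_k\tilde\phi(x_k,m_k)]$. All integrands are nonnegative, so the order of integration is free, and
$$\begin{aligned}
\iint\tilde\phi\,dx\,dm
&\overset{(a)}=(1-\alpha)^{-d}\iint\mathbb E_\xi[w(x,m',\xi)]\,\phi(x-\eta u(m'),m')\,dx\,dm'\\
&\overset{(b)}\le(1-\alpha)^{-d}\iint\phi(x-\eta u(m'),m')\,dx\,dm'
\overset{(c)}=(1-\alpha)^{-d}\iint\phi\,dx\,dm,
\end{aligned}$$
where (a) substitutes $m'=m^+$ for fixed $(x,\xi)$; (b) uses the hypothesis on $w$; and (c) translates $x$ for fixed $m'$. Apply the induction hypothesis to $\tilde\phi$. ∎

#### B.1.2 Proof of Lemma 3

Let $Z=\sum_ka_k\zeta_k$ and $V=\sum_ka_k^2v(x_k;\xi_k)$. Take a $1/2$-net $\mathcal N$ of $\mathcal B$ with at most $5^d$ points. Then $\|Z\|_*\le2\max_{u\in\mathcal N}\langle u,Z\rangle$.

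By (A3) and successive conditioning, $\mathbb E\exp(\lambda\langle u,Z\rangle-\lambda^2V/2)\le1$ for each $u\in\mathcal N$ and $\lambda>0$. Summing over the net and applying Jensen's inequality gives
$$\frac\lambda2\,\mathbb E\|Z\|_*\le d\ln5+\frac{\lambda^2\nu^2}{2d}\sum_ka_k^2.$$
Optimizing over $\lambda$ gives the constant $2\sqrt{2\ln5}<4$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Lemma 4 shows that the momentum is small on average. Lemma 5 shows that it tracks the gradient at the averaged point. They are proved in Appendices B.2.1 and B.2.2.

**Lemma 4.** *Under (A1),*
$$\sum_{k=1}^K\|m_k\|_*\le\frac{f(x_0)-\inf f}{\eta}+\frac{KL\eta}2+\frac{\mu_m}\alpha+\sum_{k<K}\langle\zeta_k,u_{k+1}\rangle.$$

**Lemma 5.** *Under (A1)–(A3), for $1\le k\le K$,*
$$\mathbb E\|c_k\nabla f(\bar x_k)-m_k\|_*\le\mu_m+4\nu\sqrt\alpha+\min\Big\{\frac{H\eta^2}{\alpha^2},\frac{\sqrt2L\eta}\alpha\Big\}.$$

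Since $\mathbb Ex_0=0$, (A1) gives $\mathbb Ef(x_0)-\inf f\le\Delta+L\mu_x^2/2$. Lemma 4, Theorem 1 and $\alpha K\ge2$ then imply
$$\frac1K\sum_{k=1}^K\mathbb E\|m_k\|_*\le\frac{\Delta+L\mu_x^2/2}{\eta K}+\frac{L\eta}2+\frac{\mu_m}2+2\nu\sqrt\alpha+\nu\sqrt{\frac{2\ell}K}.$$
Moreover, $\sum_{k=1}^Kc_k\ge K-1/\alpha\ge K/2$, so
$$\mathbb E\|\nabla f(\hat x)\|_*\le\frac2K\sum_{k=1}^K\mathbb E\|c_k\nabla f(\bar x_k)\|_*.$$
Lemma 5 and the triangle inequality complete the proof of Theorem 2.

With the parameters of Corollary 1, the terms of Theorem 2 that do not involve $K$ sum to $O(\sqrt c\,\varepsilon)$. We also have
$$\frac{L\mu_x^2}{\eta K}\le c\varepsilon,\qquad \frac{\Delta}{\eta\varepsilon}=\frac1c\max\Big\{\frac{L\Delta}{\varepsilon^2},\frac{\mathcal T}\alpha\Big\},\qquad \ell=O\big(\ln(K+1)+\Lambda\big).$$
Take $K$ to be a large constant multiple of the expression in (4). Then $\alpha K\ge2$, and the remaining terms sum to at most $\varepsilon/2$. ∎

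#### B.2.1 Proof of Lemma 4

Let $\Gamma=\|\cdot\|_*$ and $g_k=g(x_k;\xi_k)$. By (2), $m_{k+1}=g_k+\frac{1-\alpha}\alpha(m_k-m_{k+1})$. Hence
$$\begin{aligned}
\|m_{k+1}\|_*=\langle u_{k+1},m_{k+1}\rangle
&\overset{(a)}\le\langle u_{k+1},g_k\rangle+\frac{1-\alpha}\alpha\big(\Gamma(m_k)-\Gamma(m_{k+1})\big)\\
&\overset{(b)}\le\frac{f(x_k)-f(x_{k+1})}\eta+\frac{L\eta}2+\langle\zeta_k,u_{k+1}\rangle+\frac{1-\alpha}\alpha\big(\Gamma(m_k)-\Gamma(m_{k+1})\big),
\end{aligned}$$
where (a) uses $u_{k+1}\in\partial\Gamma(m_{k+1})$, and (b) uses (A1) and $\|u_{k+1}\|\le1$. Sum over $k$, and use $\Gamma\ge0$ and $\Gamma(m_0)\le\mu_m$. ∎

#### B.2.2 Proof of Lemma 5

Put $a_i=\alpha(1-\alpha)^{k-1-i}$ for $i<k$, so that $\sum_ia_i=c_k\le1$ and $\sum_ia_i^2\le\alpha$. Unrolling (2) gives
$$m_k-c_k\nabla f(\bar x_k)=(1-\alpha)^km_0+\sum_ia_i\zeta_i+e,\qquad e=\sum_ia_i\big(\nabla f(x_i)-\nabla f(\bar x_k)\big).$$
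By Lemma 3, the first two terms contribute at most $\mu_m+4\nu\sqrt\alpha$.

To bound $e$, let $I,J$ be independent indices with law $a_i/c_k$. Then
$$\sum_ia_i\|x_i-\bar x_k\|^2\overset{(a)}\le c_k\eta^2\,\mathbb E(I-J)^2=2c_k\eta^2\operatorname{Var}I\overset{(b)}\le2\eta^2\sum_{t\ge0}\alpha(1-\alpha)^t\Big(t-\frac{1-\alpha}\alpha\Big)^2\le\frac{2\eta^2}{\alpha^2},$$
where (a) uses convexity and $\|x_i-x_j\|\le\eta|i-j|$, and (b) bounds the variance of $k-1-I$ by its second moment about $(1-\alpha)/\alpha$.

By (A1) and Cauchy–Schwarz, $\|e\|_*\le\sqrt2L\eta/\alpha$. On the other hand, integrating (A2) along a segment gives
$$\|\nabla f(x_i)-\nabla f(\bar x_k)-\nabla^2f(\bar x_k)(x_i-\bar x_k)\|_*\le\tfrac H2\|x_i-\bar x_k\|^2.$$
The Hessian terms cancel in $e$ because $\sum_ia_i(x_i-\bar x_k)=0$. Thus $\|e\|_*\le H\eta^2/\alpha^2$. ∎

### B.3 Proof of Theorem 3

All constants in this proof are absolute, and an unnumbered $C$ may change from line to line. Lemmas 6–9 are proved in Appendices B.3.1–B.3.4.

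Define the truncations of (6) by
$$\Phi_i^0=-\sum_{j<i}\big[\Psi(y_j)+(P_{j-1}-P_j)h_j\big],\qquad \Phi_i=\Phi_i^0-P_{i-1}\varphi(z_i).$$
Let $F_i^0$ and $F_i$ be the function (7) with $\Phi$ replaced by $\Phi_i^0$ and $\Phi_i$, respectively.

**Lemma 6.** *There is a constant $C_1\ge1$ such that the following hold.*

1. *We have $-C_1T\le\Phi\le0$, $\|\nabla_y\Phi\|_1\le C_1T$ and $\|\nabla_z\Phi\|_1\le C_1$. The Euclidean operator norms of $D^2\Phi$, $D^3\Phi$ and $D(\Phi_i-\Phi_i^0)$ are at most $C_1$.*
2. *If $y_T<3$, then for some $i$ either $y_i+\partial_{y_i}\Phi\le-1$ or $z_i+\partial_{z_i}\Phi\le-1$.*
3. *On the open set where $z_i<1$ and $y_j<1$ for all $j\ge i$, we have $\Phi=\Phi_i$.*

**Lemma 7.** *For $s\ge1$, the $s$-th derivative of $\chi_b$ has norm at most $s!\,b^{1-s}$ with respect to the spectral norm. The first derivative is also a contraction in the Frobenius norm, and*
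$$\|D\chi_b(X)[E]-E\|_{\rm nuc}\le\frac2b\,\|\chi_b(X)\|_{\rm nuc}\|E\|_{\rm op}.$$

We use two standard facts about a matrix $U$ distributed as $U_1$. First, there is a constant $C_0\ge1$ with $\mathbb P(\|U\|_{\rm op}>C_0)\le2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Second, Hoeffding's inequality and $rn'\ge d/3$ give, for fixed $Y$ and $t>0$,
$$\mathbb P\big(\langle U,Y\rangle\ge rt\big)\le\exp\Big(-\frac{dt^2}{6b^2}\Big)\qquad\text{whenever }\|Y\|_2^2\le rb^2.\tag{9}$$

Let $\mathcal G_U$ be the event that $\|U_i\|_{\rm op}\le C_0$ for all $i$ and $|\langle U_i,U_j\rangle|\le r/(4C_1T)$ for all $i\ne j$. Define $\mathcal G_V$ in the same way, and let $\mathcal G=\mathcal G_U\cap\mathcal G_V$. Since $\|U_i\|_2^2=r$, the Gram matrix of the $U_i$ has norm at most $2r$ on $\mathcal G_U$. The same holds for the $V_i$ on $\mathcal G_V$.

**Lemma 8.** *There are constants $R,C_2\ge1$ such that the following hold on $\mathcal G$. The function $F$ satisfies (A1) and (A2) with $L=H=C_2$, and $F(0)-\inf F\le C_2T$. Moreover, $y_T(X)<3$ implies $\|\nabla F(X)\|_{\rm nuc}>1/(4C_0)$.*

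Now set
$$\gamma=16C_0\varepsilon,\qquad \lambda=\max\Big\{\frac{C_2\gamma}L,\sqrt{\frac{C_2\gamma}H}\Big\},\qquad T=\Big\lfloor\frac\Delta{C_2\gamma\lambda}\Big\rfloor,\qquad f(X)=\gamma\lambda F(X/\lambda).$$
If the constant in (8) is large, then $T\ge1$ and $\mathcal T/C\le T\le\mathcal T$. On $\mathcal G$, Lemma 8 shows that $f$ belongs to the required class. By (8), (9) and $n\ge\sqrt d$,
$$\mathbb P(\mathcal G^c)\le4Te^{-n}+2T^2\exp\Big(-\frac d{96C_1^2T^2}\Big)\le\frac18.$$
After rescaling, the oracle (5) for $f$ is the oracle (5) for $F$ with noise level $\bar\nu=\nu/\gamma$.

**Lemma 9.** *There is a constant $c_1>0$ with the following property. Let (8) hold with a large constant, let $N=\lfloor c_1\bar\nu^2\rfloor$, and let $K\le T(N+1)/2$. Consider any algorithm that makes $K$ queries to this oracle for $F$ and outputs $X_K$. Then*
$$\mathbb P\big(\mathcal G\text{ holds and }y_T(X_K)<1\big)\ge\tfrac12.$$

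By Lemma 9 and averaging, some realization of $(U_i,V_i)_{i\le T}$ in $\mathcal G$ has $\mathbb P(y_T(X_K)<1)\ge1/2$. For this realization, Lemma 8 gives
$$\mathbb E\|\nabla f(\hat X)\|_{\rm nuc}\ge\frac12\cdot\frac\gamma{4C_0}=2\varepsilon.$$
Finally, $T(N+1)/2\ge c(1+\nu^2/\varepsilon^2)\mathcal T$ for a small constant $c$. ∎

#### B.3.1 Proof of Lemma 6

*Part 1.* The weights $P_{i-1}-P_i$ are nonnegative and sum to at most one, and $0\le h_i\le2B$. This gives the bounds on $\Phi$ and on $\|\nabla_z\Phi\|_1$. The separable sum $\sum_i\Psi(y_i)$ has bounded partial derivatives, and its second and third derivatives have bounded Euclidean norm. It remains to bound the derivatives of $P_{i-1}$ and $S$ up to order three, uniformly in $T$.

Differentiate along a unit direction whose $(y_j,z_j)$-component has length $a_j$, so that $\sum_ja_j^2=1$. Put $q_j=1-\psi(y_j)$ and $Q_i=\sum_{j\le i}q_j$. The function $1-\psi$ is nonnegative and has a bounded second derivative, so $|\psi'|\le C\sqrt{1-\psi}$. Hence the directional derivatives of $\psi(y_j)$ of orders one to three are at most
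$$e_j=C\big(\sqrt{q_j}\,a_j+a_j^2\big)$$
in absolute value. By Cauchy–Schwarz, $\sum_{j<i}e_j\le C(1+\sqrt{Q_{i-1}})$.

In the Leibniz expansion of the directional derivative $P_{i-1}^{(s)}$, $0\le s\le3$, each term has at most three differentiated factors. Since $\psi(y_j)\le e^{-q_j}$, the other factors have product at most $e^{3-Q_{i-1}}$. Thus
$$|P_{i-1}^{(s)}|\le C\big(1+\sqrt{Q_{i-1}}\big)^3e^{-Q_{i-1}}\le Ce^{-Q_{i-1}/2}.$$
Also, $|(q_ih_i)^{(s)}|\le C(q_i+e_i)\le C(q_i+a_i^2)$ for $0\le s\le3$. Since $S=\sum_iP_{i-1}q_ih_i$ and $q_i\le1$,
$$|S^{(s)}|\le C\sum_ie^{-Q_{i-1}/2}(q_i+a_i^2)\le C\int_0^\infty e^{-t/2}dt+C\le C.$$
Polarization turns these directional bounds into bounds on the multilinear forms.

*Part 2.* Let $i$ be the first index with $y_i<3$. As a function of $(y_i,z_i)$,
$$S=(1-\psi(y_i))\,h_i+\psi(y_i)\,S',$$
where $S'\in[0,2B]$ depends on neither variable. Note that $t-\varphi'(t)\le-1$ for all $t\le3$. There are three cases.

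- If $y_i\ge2$, then $\partial_{y_i}S\ge-2B\psi'(y_i)$. So $y_i+\partial_{y_i}\Phi\le3-\Psi'(y_i)+2B\psi'(y_i)\le-1$.
- If $y_i<2$ and $z_i\le3$, then $z_i+\partial_{z_i}\Phi=z_i-\varphi'(z_i)-\psi'(z_i)\varphi(y_i)\le-1$.
- If $y_i<2$ and $z_i>3$, then $y_i+\partial_{y_i}\Phi=y_i-\Psi'(y_i)-\varphi'(y_i)\le-1$.

*Part 3.* On this set, $\Psi(y_j)=0$ and $P_j=0$ for $j\ge i$, and $h_i=\varphi(z_i)$. ∎

#### B.3.2 Proof of Lemma 7

Let $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. This dilation preserves the spectral norm, multiplies the Frobenius norm by $\sqrt2$, and doubles the nuclear norm. The dilation of $\chi_b(X)$ is obtained by applying to $\tilde X$ the odd function
$$\frac t{\sqrt{1+t^2/b^2}}=\frac2\pi\int_0^{\pi/2}\operatorname{Re}\frac t{1+\mathrm iat}\,d\theta,\qquad a=\frac{\sin\theta}b.$$
Averaging and taking real parts increase none of the three norms. It therefore suffices to treat the map $\tilde X\mapsto\tilde XZ$, where $Z=(I+\mathrm ia\tilde X)^{-1}$ and $0<a\le1/b$.

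We have $\|Z\|_{\rm op}\le1$, $DZ[\tilde E]=-\mathrm iaZ\tilde EZ$, and $\tilde XZ=(I-Z)/(\mathrm ia)$. So the first derivative of the map is $\tilde E\mapsto Z\tilde EZ$, a contraction in the spectral and Frobenius norms. On directions of unit spectral norm, the $s$-th derivative is a sum of $s!$ products, each of norm at most $a^{s-1}$.

Finally, $Z\tilde EZ-\tilde E=(Z-I)\tilde EZ+\tilde E(Z-I)$. As $t$ runs over the eigenvalues of $\tilde X$, the singular values of $Z-I$ are
$$\frac{a|t|}{\sqrt{1+a^2t^2}}\le\frac1b\cdot\frac{|t|}{\sqrt{1+t^2/b^2}}.$$
Hence $\|Z-I\|_{\rm nuc}\le2\|\chi_b(X)\|_{\rm nuc}/b$. Undoing the dilation gives the last claim. ∎

#### B.3.3 Proof of Lemma 8

*Gap and smoothness.* The gap bound follows from $\Pi_b\ge0=\Pi_b(0)$ and Lemma 6.

By the Gram bound, the map $Y\mapsto(\langle U_i,Y\rangle/r)_i$ has norm at most $\sqrt2$ from the spectral norm to the Euclidean norm. The same holds for the $V_i$. By Lemma 7, for $s=1,2,3$,
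$$\|D^sy\|\le C(RT^2)^{1-s},\qquad \|D^sz\|\le CR^{1-s}.$$
The chain rule and Lemma 6 now bound the second and third derivatives of $\Phi(y(X),z(X))$ by a constant. The only large factor is $\|\nabla_y\Phi\|_2\le C_1T$, and it is always multiplied by $D^2y$ or $D^3y$.

The penalties have bounded second and third derivatives by Lemma 7, because $D\Pi_b[E]=\langle\chi_b,E\rangle/r$ and $\|E\|_{\rm nuc}\le r\|E\|_{\rm op}$. This proves (A1) and (A2).

*Gradient.* Suppose that $y_T<3$ and $\|\nabla F(X)\|_{\rm nuc}\le1/(4C_0)$. Take the index $i$ from part 2 of Lemma 6, and assume first that $y_i+\partial_{y_i}\Phi\le-1$.

Put $b=RT^2$, $M=C_0C_1T$ and $W=\sum_j(\partial_{y_j}\Phi)U_j$. Then $\|W\|_{\rm op}\le M$ and
$$r\,\nabla_{X'}F=\chi_b(X')+D\chi_b(X')^*[W].$$
The adjoint of a spectral-norm contraction is a nuclear-norm contraction. Also, deleting columns does not increase the nuclear norm. Hence $\|\chi_b(X')\|_{\rm nuc}\le r(1+M)\le2rM$, and
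$$\begin{aligned}
\langle\nabla_{X'}F,U_i\rangle&=y_i+\tfrac1r\langle W,U_i\rangle+\tfrac1r\langle W,D\chi_b(X')[U_i]-U_i\rangle\\
&\overset{(a)}\le y_i+\partial_{y_i}\Phi+\frac14+\frac{4C_0M^2}b\overset{(b)}\le-\frac12,
\end{aligned}$$
where (a) uses $\mathcal G_U$, $\|\nabla_y\Phi\|_1\le C_1T$ and Lemma 7, and (b) holds with $R=16C_0^3C_1^2$. Since $\|U_i\|_{\rm op}\le C_0$, we get $\|\nabla F(X)\|_{\rm nuc}\ge1/(2C_0)$, a contradiction.

If instead $z_i+\partial_{z_i}\Phi\le-1$, the same argument applies to $X''$ and the $V_j$, with $b=R$ and $M=C_0C_1$. ∎

#### B.3.4 Proof of Lemma 9

We may fix the internal randomness of the algorithm. Let $X_0,\dots,X_{K-1}$ be its queries. We regard the output $X_K$ as one more query, which is then repeated forever.

We run the algorithm against a simulated oracle with a stage counter. Put $i_{-1}=1$. On receiving $X_k$, let $i_k$ be the smallest $i\in\{i_{k-1},\dots,T\}$ with $z_i(X_k)<1$, and answer $\nabla F_{i_k}(X_k)+\xi_k$. If there is no such $i$, set the counter to $T+1$ permanently and stop.

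*Step 1: later links are not found by chance.* The answers in stages up to $j$ do not involve $U_j$. So the event $\{i_k\le j\}$, and the query $X_k$ on this event, are determined by variables independent of $U_j$. By (9),
$$\mathbb P\big(i_k\le j,\ y_j(X_k)\ge1\big)\le\exp\Big(-\frac d{6R^2T^4}\Big).$$
Let $\mathcal E$ be the union of these events over $j\le T$ and $k\le K$. By (8), $\mathbb P(\mathcal E)\le1/8$.

Suppose that $\mathcal E$ fails and $i_K\le T$. By part 3 of Lemma 6, every simulated answer before time $K$ equals $\nabla F(X_k)+\xi_k$. The simulated run then coincides with the true run with the same noise, and $y_T(X_K)<1$.

*Step 2: each lock takes many queries.* Stage $i$ begins at the first time $k$ with $i_k\ge i$. Call it *short* if it begins at some time $k$ and $i_{k+N}>i$.

Condition on all the $U_j$, assumed to satisfy $\mathcal G_U$, on $V_1,\dots,V_{i-1}$, on the starting time $k$, and on the noise before time $k$. These determine $X_k$. The key $V_i$ and the later noise keep their original laws.

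Let $\mathbb P_1$ be the joint law of $V_i$ and the next $N$ answers when all these answers are generated from $F_i$. Let $\mathbb P_0$ be the same law with $F_i^0$ in place of $F_i$. Let $A$ be the event that $z_i\ge1$ at one of $X_k,\dots,X_{k+N}$. The simulation answers from $F_i$ until $A$ occurs, so the stage is short with conditional probability $\mathbb P_1(A)$.

Under $\mathbb P_0$, the queries are independent of $V_i$. By (9) and (8),
$$\mathbb P_0(A)\le(N+1)e^{-d/(6R^2)}\le e^{-d/(12R^2)}.$$
Part 1 of Lemma 6, the Gram bound, the identity $\|V_i\|_2^2=r$ and the Frobenius contraction in Lemma 7 give
$$\|\nabla F_i(X)-\nabla F_i^0(X)\|_2^2\le C/r\qquad\text{for every }X.$$
The noise entries have variance $\bar\nu^2/(rd)$. The chain rule for relative entropy therefore yields
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CNd/\bar\nu^2\le Cc_1d.$$
By data processing, $\mathbb P_1(A)\ln(1/\mathbb P_0(A))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2$. Thus
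$$\mathbb P_1(A)\le12R^2\Big(Cc_1+\frac{\ln2}d\Big)\le\frac18$$
for a small constant $c_1$ and a large constant in (8).

*Step 3: counting stages.* If $i_K=T+1$, then all $T$ stages were completed using at most $K\le T(N+1)/2$ answers. A completed stage that is not short uses at least $N+1$ answers. So at least $T/2$ stages were short.

Given $\mathcal G_U$, the expected number of short stages is at most $T/8$. Markov's inequality gives $\mathbb P(i_K=T+1\mid\mathcal G_U)\le1/4$.

Hence, with probability at least $1-\frac18-\frac18-\frac14=\frac12$, the event $\mathcal G$ holds, $\mathcal E$ fails, and $i_K\le T$. Step 1 completes the proof. ∎
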